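\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hY}{\widehat{Y}}

\title{Local Algorithms Can Sample the Posterior\\ in Block Models with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

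\begin{document}
\maketitle

\begin{abstract}
In the sparse two-community block model with noisy vertex labels, a local algorithm gives an optimal estimate of each hidden label. Mossel and Xu (2015) proved this in three regimes, and Yu and Polyanskiy (2022) proved it for all parameters. These results concern one-vertex marginals, and they make no use of the independent random seeds that local algorithms are allowed.

We show that with these seeds a local algorithm can produce the entire joint posterior. For any fixed edge intensities $a,b>0$ and any label noise $0<\alpha<1/2$, there is an algorithm of radius $O(\log(1/\epsilon))$, independent of the size of the graph, whose output can be coupled with an exact posterior sample so that they differ on at most an $\epsilon$ fraction of the vertices. For $a\ne b$ this order of the radius is optimal.

It follows that, at every positive temperature, the broadcast process on the Poisson tree is a factor of its own noisy version and i.i.d.\ seeds. It also follows that the posterior is H\"older stable under changes of the graph. Without side information, local sampling is possible below the Kesten--Stigum threshold and impossible above it.
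\end{abstract}

\section{Introduction}

This paper asks what local algorithms can do in community detection once they are allowed to toss coins.

Mossel and Xu \cite{MX} studied the binary symmetric stochastic block model in which each vertex carries a noisy copy of its hidden label. They proved in three regimes that belief propagation (BP) on bounded neighborhoods is as accurate as any global estimator, and conjectured that this always holds. A similar conjecture for revealed labels appears in \cite{KMS}. After further progress in \cite{ACGP}, both were proved by Yu and Polyanskiy \cite{YP}.

Thus the marginals of the posterior are local. The marginals, however, do not describe a typical partition. Neighboring labels stay correlated under the posterior, so drawing each label independently from its marginal gives the wrong law even on a single edge. We show that the joint law is local too.

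\subsection{Randomized local algorithms}

In the model of Hatami, Lov\'asz and Szegedy \cite{HLS}, each vertex receives an independent random seed and computes its output from a bounded neighborhood. The analogue on an infinite graph is a \emph{factor of i.i.d.} The power of such algorithms is limited. They cannot find nearly maximum independent sets in random regular graphs of large degree \cite{GS}. Also, by a theorem of Sly \cite[Section 3]{Lyons}, the broadcast process (the free Ising model) on a regular tree is not a factor of i.i.d.\ above the Kesten--Stigum threshold.

There is a general reduction from local sampling to the local computation of marginals, due to Feng and Yin \cite{FY}. It assumes accurate marginals under arbitrary conditioning, and it costs a polylogarithmic factor in the radius. For a radius that does not grow with the graph, the difficulty is that all vertices must make their random choices at once, and the effects of these choices can cascade.

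\subsection{Sampling by stochastic localization}

Stochastic localization \cite{Eldan,EM} generates a sample by simulating increasingly accurate Gaussian observations of it. It has been used to sample mean-field models in transport distance \cite{EMS,MW}. For the dense analogue of the block model, Li \cite{Li} recently obtained a polynomial-time sampler in total variation at every signal strength above the threshold, by a sequential method. These algorithms are global.

Nam, Sly and Zhang \cite{NSZ} used stochastic localization to construct factors of i.i.d. They treated the broadcast process on regular trees of large degree, up to a constant multiple of the Kesten--Stigum threshold. A recent preprint of OpenAI \cite{OAI} reaches the threshold, including equality, on every regular tree. These two papers are the closest to ours.

Both start from a bound that holds for all external fields: if $\theta$ is the edge correlation, then spins at distance $k$ have covariance at most $|\theta|^k$. Above the threshold this bound is not square summable over the tree. Unbounded degrees are a second obstacle, since they make the worst-case covariance operator unbounded on $\ell^2$ even below the threshold.

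\subsection{Sampling with side information}

Mossel and Xu point out that their estimator has no need of seeds \cite[Section 2.1]{MX}. This suggests the following question.

\begin{quote}
\emph{Given side information and independent seeds, can a local algorithm output a partition that is distributed like the hidden one, conditionally on all the data?}
\end{quote}

We answer yes, for all fixed edge intensities and for arbitrarily weak side information. So Sly's obstruction disappears as soon as the noisy labels carry any information, however far above the threshold the model is.

\section{Model and main results}

\subsection{Model}

Fix $a,b>0$ with $a\ne b$, and fix $\alpha\in(0,1/2]$. (If $a=b$, the posterior is a product measure.) The hidden labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given $\sigma$, each pair $ij$ is an edge of $G$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. The side information $\ts$ is obtained by flipping each $\sigma_i$ independently with probability $\alpha$. The case $\alpha=1/2$ means that there is no side information. Put
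\[
d=\frac{a+b}{2},\qquad \beta=\frac12\log\frac ab,\qquad \theta=\tanh\beta,\qquad
\delta=1-2\alpha,\qquad \gamma=\tanh^{-1}\delta .
\]
The Kesten--Stigum threshold is $d\theta^2=1$, that is, $(a-b)^2=2(a+b)$.

Let $\pi_{G,\ts}$ be the law of $\sigma$ given $(G,\ts)$. Let $G_u^t$ be the subgraph induced by the vertices within distance $t$ of $u$, rooted at $u$, and let $|G_u^t|$ be its number of vertices. For probability measures $\mu,\nu$ on $\{\pm1\}^n$, the \emph{transport distance} $\D(\mu,\nu)$ is the minimum, over all couplings, of the expected fraction of coordinates that differ.

\begin{definition}
Give each vertex an independent uniform seed in $[0,1]$, independent of $(G,\ts)$. A labeling $\hs$ is the output of a \emph{randomized $t$-local algorithm} if each $\hs_u$ is obtained by applying one measurable, isomorphism-invariant function to $G_u^t$ with its noisy labels and seeds. Its \emph{sampling error} is
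\[
\err_n(\hs)=\E\,\D\big(\mathrm{Law}(\hs\mid G,\ts),\ \pi_{G,\ts}\big).
\]
Let $\err_n^*(t)$ be the infimum of $\err_n(\hs)$ over all randomized $t$-local algorithms.
\end{definition}

A small sampling error means more than correct local statistics. It provides a single coupling on the whole graph, so it controls every Hamming-Lipschitz function of the partition, including functions that depend on all the data.

\subsection{Local sampling algorithm}

For a finite graph $T$ and fields $x\in\mathbb R^T$, write
\[
\nu_{T,x}(\tau)\ \propto\ \exp\Big(\beta\sum_{ij\in E(T)}\tau_i\tau_j+\sum_i x_i\tau_i\Big)
\]
for the Ising measure. A field $\pm\infty$ fixes a spin. Let $h=\gamma\ts$ be the fields that come from the side information. On a tree, the means of $\nu_{T,x}$ are computed by BP with the edge function $F(z)=\tanh^{-1}(\theta\tanh z)$.

The algorithm has two stages. The first simulates additional side information. Fix a time horizon $H$. Let $T$ be a finite tree with noisy labels and root $o$, and write $|v|=\dist(o,v)$. Let $M(y)$ be the mean vector of $\nu_{T,h+y}$. For a continuous path $w:[0,H]\to\mathbb R^T$ with $w(0)=0$, define $y$ and $\Phi$ by
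\begin{equation}\label{eq:ode}
y(s)=w(s)+\int_0^sM(y(s'))\,ds',\qquad \Phi(w)=\int_0^HM_o(y(s))\,ds .
\end{equation}
Since $M$ is smooth with bounded derivatives, $y$ is unique and $\Phi$ is continuously differentiable. Also $|\Phi|\le H$.

For $R\ge1$, put $\varphi_v=e^{-R}$ if $|v|\le R$ and $\varphi_v=\pi/2$ otherwise. Define
\begin{equation}\label{eq:smooth}
\Phi_R(w)=\E\,\Phi\big((\cos\varphi_v\,w_v+\sin\varphi_v\,W'_v)_{v\in T}\big),
\end{equation}
where the expectation is over independent Brownian motions $W'_v$. Thus $\Phi_R$ averages out the distant paths and slightly blurs the nearby ones.

The second stage rounds by sequential sampling. Given independent uniform variables $(U_v,V_v)$ and a measure $\nu$ on signs, visit the vertices in increasing order of $V_v$. Give $v$ the value $+$ if $U_v$ is at most the $\nu$-probability of $+$ at $v$ given the earlier values, and the value $-$ otherwise. The result $\Seq(\nu)$ has law $\nu$.

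\begin{algorithm}[htb]
\caption{Local posterior sampling with side information}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $G$, $\ts$ and an integer $r\ge1$. Set $R=c_1r$ and $L=c_2R$.
\STATE Each vertex $v$ turns its seed into a Brownian path $W_v$ on $[0,H]$ and two uniform variables $U_v,V_v$, all independent.
\STATE Each vertex $v$ sets $\hY_v=W_v(H)+\Phi_R(W)$, where $\Phi_R$ is computed on $G_v^L$. If $G_v^L$ is not a tree, it sets $\hY_v=W_v(H)$.
\STATE Each vertex $u$ outputs the value $\hs^{(r)}_u$ of $\Seq(\nu_{G_u^r,\,h+\hY})$ at $u$.
\end{algorithmic}
\end{algorithm}

The horizon $H$ and the integers $c_1,c_2$ depend only on $a,b,\alpha$, and are chosen in Sections \ref{sec:diffusion}--\ref{sec:main}. The algorithm is $(r+L)$-local and does not depend on $n$.

\subsection{Main results}

Throughout, $c$ and $C$ are positive constants that depend only on $a,b,\alpha$ and may change from line to line.

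\begin{theorem}\label{thm:main}
Let $0<\alpha<1/2$. For every $t\ge1$,
\[
c\,e^{-Ct}\ \le\ \liminf_{n\to\infty}\err_n^*(t)\ \le\ \limsup_{n\to\infty}\err_n^*(t)\ \le\ Ce^{-ct}.
\]
The upper bound is achieved by Algorithm \ref{alg}.
\end{theorem}

Above the Kesten--Stigum threshold the side information is indispensable.

\begin{theorem}\label{thm:none}
Let $\alpha=1/2$.
\begin{itemize}
\item If $(a-b)^2<2(a+b)$, then $\limsup_n\err_n^*(t)\le Ce^{-ct}$ for every $t$.
\item If $(a-b)^2>2(a+b)$, then $\liminf_n\err_n^*(t)\ge c$ for every $t$.
\end{itemize}
\end{theorem}

On the infinite tree the sampler becomes exact. Let $\mathcal T$ be a Galton--Watson tree with Poisson$(d)$ offspring. In the broadcast process $\tau$ on $\mathcal T$, the root gets a uniform sign, and each child independently copies its parent with probability $(1+\theta)/2$. Let $\ttau$ be an $\alpha$-noisy version of $\tau$.

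\begin{theorem}\label{thm:factor}
Suppose that $\alpha<1/2$ or $d\theta^2<1$. Let $\xi$ be i.i.d.\ uniform seeds on $\mathcal T$, independent of $\ttau$. There is a measurable map $\Psi$, which ignores the root and commutes with isomorphisms, such that $(\mathcal T,\ttau,\Psi(\mathcal T,\ttau,\xi))$ has the same law as $(\mathcal T,\ttau,\tau)$.
\end{theorem}

As observed in \cite{EMS}, a stable sampler forces the target measure to be stable. Here this gives a H\"older bound for arbitrary couplings of the data.

\begin{corollary}\label{cor:stable}
Suppose that $\alpha<1/2$ or $d\theta^2<1$. Couple two copies $(G,\ts)$ and $(G',\ts')$ of the model in any way such that the expected number of edges and labels in which they differ is at most $\epsilon n$. Then
\[
\limsup_{n\to\infty}\E\,\D(\pi_{G,\ts},\pi_{G',\ts'})\le C\epsilon^{c}.
\]
\end{corollary}

\subsection{Proof ideas}

As in \cite{NSZ,OAI}, we imagine observing $Y_v(s)=s\sigma_v+B_v(s)$, where the $B_v$ are independent Brownian motions. Subtracting the posterior drift leaves the \emph{innovations}. They are independent Brownian motions, independent of the data, so they can serve as seeds. The task is to recover $Y_u(H)$ from the innovations near $u$.

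\begin{itemize}
\item The stringy tree lemma of \cite{EKPS}, which is also the starting point of \cite{YP}, bounds the expected sum of squared posterior covariances on any tree. An argument in the style of Simon \cite{Simon} upgrades this to exponential decay on average.

\item The main step bounds the influence of distant innovations on $Y_u(H)$. As in \cite{NSZ}, we expand the influence in chains of covariances. We then group the chains by the subtree they span. A closed chain crosses each edge of this subtree twice, so the average decay pays for the length of the subtree. The factorial tails of the Poisson law pay for its branching. No operator norm bound is needed.

\item We never compare solutions of \eqref{eq:ode} on different graphs. Gaussian interpolation on a single finite tree shows that $\Phi$ is close to $\Phi_R$. The innovations of this tree differ from those of the whole graph by a small drift, to which $\Phi_R$ is insensitive.

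\item For a large constant $H$, the simulated observations put the model in a uniqueness regime, like the regime $|a-b|<2$ of \cite{MX}. A monotone coupling then completes the sample.
\end{itemize}

\subsection{Conjectures and open problems}

We keep $a$ and $b$ fixed, whereas \cite{MX} allows degrees as large as $n^{o(1)}$. Our constants are poor, and they depend on the degree. We expect that the radius need not.

\begin{conjecture}
For each $0<\alpha<1/2$, $\ \lim_{t\to\infty}\sup_{a,b}\limsup_{n\to\infty}\err_n^*(t)=0$.
\end{conjecture}

Theorem \ref{thm:none} leaves open the case $\alpha=1/2$, $d\theta^2=1$. The result of \cite{OAI} suggests that local sampling remains possible there. We also do not know whether the factor in Theorem \ref{thm:factor} can be made finitary.

\subsection{Paper outline}

Section \ref{sec:tree} bounds posterior covariances on the tree and relates the tree to the graph. Sections \ref{sec:diffusion} and \ref{sec:rounding} analyze the two stages of the algorithm. Section \ref{sec:main} proves the main results. In Sections \ref{sec:tree}--\ref{sec:rounding} we assume that $\alpha<1/2$ or $d\theta^2<1$.

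\section{Posterior covariances on the Galton--Watson tree model}\label{sec:tree}

\begin{definition}
The \emph{tree model of depth $L$} consists of the subtree $T$ of $\mathcal T$ within distance $L$ of the root $o$, the labels $\tau$ and $\ttau$ on $T$, and the observations $Y_v(s)=s\tau_v+B_v(s)$, where the $B_v$ are independent Brownian motions.
\end{definition}

Put $h=\gamma\ttau$. Given $T$, $\ttau$ and the observations up to time $s$, the law of $\tau$ is $\nu_{T,h+Y(s)}$. Write $m_s(v)$ for its means and $K_s(u,v)$ for its covariances. As an auxiliary device, we allow the hidden label of each vertex of depth $L$ to be revealed independently with probability $p$. The field at a revealed vertex is $\pm\infty$. Unless $p$ is mentioned, $p=0$.

On a tree we may assume that $a>b$, so that $\beta>0$. Indeed, changing the signs of all labels and observations at odd depth exchanges $a$ and $b$.

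We shall often use the following counting formula. Let $S$ be a rooted plane tree of height at most $L$, with $|S|$ edges, in which $v$ has $k_v$ children. Form $T[S]$ by identifying each vertex of $S$ with the root of an independent copy of $\mathcal T$, and deleting everything beyond depth $L$. For every nonnegative isomorphism-invariant function $g$,
\begin{equation}\label{eq:graft}
\E\sum_{\text{subtrees }S'\subseteq T,\ o\in S'}g(T,S')=\sum_S\frac{d^{|S|}}{\prod_{v\in S}k_v!}\ \E\,g(T[S],S).
\end{equation}
This follows by induction on $L$ from the identity $\E[\binom Xk f(X-k)]=\frac{d^k}{k!}\E f(X)$ for $X\sim\mathrm{Poisson}(d)$.

\begin{lemma}\label{lem:cov}
Let $K$ be the covariance matrix of $\nu_{T,x}$, for a finite tree $T$ and arbitrary fields.
\begin{enumerate}
\item[(i)] $0\le K(u,v)\le\theta^{\dist(u,v)}$. If $u',v'$ lie on the path from $u$ to $v$, then $K(u,v)\le K(u',v')$.
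\item[(ii)] If $u'v'$ is an edge of this path, with $u'$ nearer to $u$, then $K(u,v)\le C\,K(u,u')K(v',v)$.
\item[(iii)] Adding $z$ to the field at $u$ or at $v$ multiplies $K(u,v)$ by at most $e^{2|z|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may take the fields finite. The spins on the path $u=v_0,\dots,v_k=v$ form a Markov chain. The mean of $\tau_{v_i}$ given $\tau_{v_{i-1}}$ is $\tanh(z_i+\beta\tau_{v_{i-1}})$, where $z_i$ is the total field at $v_i$ when the edge $v_{i-1}v_i$ is removed. This is an affine function of $\tau_{v_{i-1}}$ with slope
\[
F'(z_i)=\frac{\theta(1-\tanh^2z_i)}{1-\theta^2\tanh^2z_i}\in[0,\theta].
\]
Hence $K(u,v)=K(u,u)\prod_{i=1}^kF'(z_i)$. With the symmetry of $K$, this gives (i).

Next, $K(v_i,v_i)=1-\tanh^2(z_i+z')$ for some $|z'|\le\beta$. So $F'(z_i)\le e^{2\beta}(1-\theta^2)^{-1}K(v_i,v_i)$, and (ii) follows from the product formula.

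Finally, $K(u,v)$ is four times the determinant of the $2\times2$ matrix of joint probabilities of $(\tau_u,\tau_v)$. Adding $z$ at $u$ multiplies its rows by $e^{\pm z}/\E e^{z\tau_u}$. The determinant is therefore multiplied by $(\E e^{z\tau_u})^{-2}\le e^{2|z|}$.
\end{proof}

\begin{lemma}\label{lem:cut}
Delete some edges of a fixed finite tree. In each component, let $K'_s$ be the posterior covariance computed from the data of that component alone. For every $p$, the processes $(K'_s)_{s\ge0}$ of different components are independent. If a component contains $u$ and $v$ and meets $j$ deleted edges, all of them at $u$ or $v$, then $K_s(u,v)\le e^{2\beta j}K'_s(u,v)$.
\end{lemma}

\begin{proof}
The covariance $K'_s$ does not change when all the data of the component change sign. So it is a function of the revealed set, the edge products $\tau_i\tau_{i'}$, and the variables $\tau_i\ttau_i$ and $\tau_iY_i$, all within the component. These are independent across components.

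Summing out the spins beyond a deleted edge adds a field of size at most $\beta$ at its endpoint. The inequality now follows from Lemma \ref{lem:cov}(iii), whatever the fields outside the component are.
\end{proof}

\subsection{Decay of squared covariances}

A channel with input in $\{\pm1\}$ is \emph{symmetric} if some involution of the output space exchanges its two output laws. Write $P*Q$ for the channel that returns conditionally independent outputs of $P$ and $Q$. For $\phi\in[0,1]$, write $N_\phi P$ for the channel that flips the input with probability $(1-\phi)/2$ and then applies $P$. Write $P\preceq Q$ if the output of $P$ can be simulated from that of $Q$. Both operations preserve symmetry and the order $\preceq$, and $N_\phi P\preceq P$ for symmetric $P$.

The stringy tree lemma of \cite{EKPS}, in the form given in \cite[Theorem 8]{YP}, states that for symmetric channels
\begin{equation}\label{eq:stringy}
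N_\phi(P_1*\dots*P_k)\ \preceq\ N_\phi P_1*\dots*N_\phi P_k .
\end{equation}

\begin{lemma}\label{lem:susc}
Let $\alpha<1/2$. For every fixed finite tree, every set of revealed vertices and every $s\ge0$,
\[
\sum_v\E K_s(o,v)^2\le e^{4\gamma}\delta^{-2}.
\]
\end{lemma}

\begin{proof}
Let $P_v^\phi$ be the channel from $\tau_v$ to all the data in the subtree of $v$, when the noisy labels have correlation $\phi\delta$ with the truth in place of $\delta$. Let $Q$ be the channel $\tau_v\mapsto\ttau_v$, and let $O_v$ be the channel from $\tau_v$ to the other observations made at $v$. By induction from the leaves and \eqref{eq:stringy},
\[
P_v^\phi=N_\phi Q*O_v*\mathop{*}_{i\text{ child of }v}N_\theta P_i^\phi
\ \succeq\ N_\phi Q*N_\phi O_v*\mathop{*}_{i\text{ child of }v}N_\phi N_\theta P_i^1
\ \succeq\ N_\phi P_v^1 .
\]
Let $q(\delta)=\E m_s(o)^2$. The second moment of the posterior mean is monotone under $\preceq$, and $N_\phi$ multiplies it by $\phi^2$. Thus $q(\phi\delta)\ge\phi^2q(\delta)$. Letting $\phi\uparrow1$ gives $\delta q'(\delta)\le2q(\delta)\le2$.

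To compute $q'$, give each label its own correlation $\delta_v$. Then $\E m_s(o)^2$ is smooth in $(\delta_v)\in(0,1)^T$, being an average of rational functions with bounded coefficients and with denominators at least $\prod_v(1-\delta_v)$. Let $\bar m$ and $\bar K$ be the posterior mean and covariance when $\ttau_v$ is withheld. Given the other data, $\ttau_v=\pm1$ with probability $(1\pm\delta_v\bar m(v))/2$, and then
\[
m_s(o)=\bar m(o)\pm\frac{\delta_v\bar K(o,v)}{1\pm\delta_v\bar m(v)}.
\]
Therefore
\[
\E m_s(o)^2=\E\bar m(o)^2+\E\frac{\delta_v^2\bar K(o,v)^2}{1-\delta_v^2\bar m(v)^2}.
\]
The derivative in $\delta_v$ at $\delta_v=\delta$ is at least $2\delta\,\E\bar K(o,v)^2$. By Lemma \ref{lem:cov}(iii), this is at least $2\delta e^{-4\gamma}\E K_s(o,v)^2$. Sum over $v$ and use $\delta q'(\delta)\le2$.
\end{proof}

\begin{proposition}\label{prop:decay}
Let $\chi_j(L)=\E\sum_{|v|=j}K_s(o,v)^2$. Then $\chi_j(L)\le Ce^{-cj}$, uniformly in $L\ge j$, $s\ge0$ and $p\in[0,1]$.
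\end{proposition}

\begin{proof}
If $d\theta^2<1$, this follows from Lemma \ref{lem:cov}(i). So assume $\alpha<1/2$.

By \eqref{eq:graft}, $\chi_j(L)=d^j\,\E K_s(v_0,v_j)^2$, where the expectation is taken in $T[S]$ for a path $S=(v_0,\dots,v_j)$. Let $k<j$. Apply Lemma \ref{lem:cov}(ii) to the edge $v_kv_{k+1}$, and then delete this edge using Lemma \ref{lem:cut}. The two components are independent trees of the same form, so
\[
\chi_j(L)\le C_0\,\chi_k(L)\,\chi_{j-k-1}(L-k-1)
\]
for a constant $C_0$.

Put $\chi^*=e^{4\gamma}\delta^{-2}$ and $k_0=\lceil2C_0\chi^*\rceil$. Lemma \ref{lem:susc} gives $\sum_k\chi_k(L)\le\chi^*$. Hence, whenever $L\ge j\ge k_0$, some $k<k_0$ satisfies $C_0\chi_k(L)\le1/2$. Induction on $j$, simultaneously for all $L$, yields $\chi_j(L)\le\chi^*2^{-\lfloor j/k_0\rfloor}$.
\end{proof}

We need a quantitative form of the boundary irrelevance proved in \cite{YP}. Let $m_s^\partial$ be the posterior mean when all hidden labels at depth $L$ are revealed.

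\begin{lemma}\label{lem:boundary}
For $R\ge1$, $L\ge R+2$ and $s\ge0$,
\[
\E\sum_{|v|\le R}\big(m^\partial_s(v)-m_s(v)\big)^2\le C^Re^{-cL}.
\]
\end{lemma}

\begin{proof}
Let $g(p)$ be the value of $\E\sum_{|v|\le R}m_s(v)^2$ at revealing probability $p$. The left side equals $g(1)-g(0)$. Let $K^w$ be the posterior covariance when $w$ is kept unrevealed. Revealing $w$ increases the conditional second moment of $m_s(v)$ by $K^w(v,w)^2/K^w(w,w)$. Russo's formula, applied to each fixed tree, gives
\[
g(1)-g(0)=\int_0^1\E\sum_{|w|=L}\ \sum_{|v|\le R}\frac{K^w(v,w)^2}{K^w(w,w)}\,dp .
\]
Apply \eqref{eq:graft} to the path $v_0,\dots,v_L=w$, and delete the edges $v_Rv_{R+1}$ and $v_{L-1}v_L$. By Lemmas \ref{lem:cov} and \ref{lem:cut},
\[
\frac{K^w(v,w)^2}{K^w(w,w)}\le CK^w(v,v_{L-1})^2\le CK^w(v_{R+1},v_{L-1})^2\le CK'_s(v_{R+1},v_{L-1})^2 .
\]
The number of vertices with $|v|\le R$ depends only on the top component, and its mean is at most $C^R$. So the integrand is at most $C^Rd^{R+2}\chi_{L-R-2}(L-R-1)$. Now use Proposition \ref{prop:decay}.
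\end{proof}

\subsection{Connection between the graph posterior and the tree posterior}

On the graph we likewise put $Y_v(s)=s\sigma_v+B_v(s)$. Fix $u$ and $L\ge1$. The law of $G_u^L$ with its hidden labels converges in total variation to that of $(T,\tau)$ \cite[Proposition 4.2]{MNS15}. The same then holds with the noisy labels, the observations and any independent seeds included. We call this the \emph{tree coupling}. Comparison with a branching process also gives $\E|G_u^L|^2\le C^L$ for all $n$.

The posterior on $G$ is not exactly an Ising measure on $G$, because non-edges carry information. As in \cite{MNS15,MX}, their local effect is negligible. Let
\[
\mathcal E_L=\Big\{|G_u^L|\le\log n,\ \ \Big|\sum_{v\notin G_u^{L-1}}\sigma_v\Big|\le n^{2/3}\Big\}.
\]
Then $\Prob(\mathcal E_L)\to1$.

\begin{lemma}\label{lem:markov}
Condition on $G$, $\ts$, the observations up to time $s$, and all hidden labels outside $G_u^{L-1}$. On $\mathcal E_L$, the law of the remaining hidden labels has density $1+o(1)$, uniformly, with respect to the Ising measure on $G_u^L$ with fields $h+Y(s)$ and with the spins at distance $L$ fixed to their given values.
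\end{lemma}

\begin{proof}
Let $j_n=\frac12\log\frac{n-a}{n-b}=O(1/n)$. The posterior is proportional to
\[
\exp\Big((\beta-j_n)\sum_{ij\in E(G)}\sigma_i\sigma_j+\frac{j_n}2\Big(\sum_i\sigma_i\Big)^2+\sum_i(h_i+Y_i(s))\sigma_i\Big).
\]
On $\mathcal E_L$, the terms containing $j_n$ vary by $O(n^{-1/3}\log n)$ as the labels in $G_u^{L-1}$ vary.
\end{proof}

\section{Locality of the observations when $H$ is fixed}\label{sec:diffusion}

In this section $H$ is arbitrary but fixed, and constants may depend on it. They never depend on $L$ or $R$. In the tree model, define the innovations
\[
W(s)=Y(s)-\int_0^sm_{s'}\,ds'.
\]
Given $(T,\ttau)$, this is a continuous martingale in the filtration of $Y$, with quadratic variation $sI$. By L\'evy's theorem it is a standard Brownian motion. Since $m_s=M(Y(s))$, the solution of \eqref{eq:ode} driven by $W$ is $Y$.

The Jacobian matrix of $M$ at $Y(s)$ is $K_s$. So the derivative of $\Phi$ at $W$, in the direction of a continuous path $z$ with $z(0)=0$, is
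\begin{equation}\label{eq:derivative}
\sum_v\int_0^H\big(J_s(o,v)-\one_{\{v=o\}}\big)\,dz_v(s),
\end{equation}
where
\[
J_s=I+\sum_{i\ge1}\int_{H>s_1>\dots>s_i>s}K_{s_1}\cdots K_{s_i}\,ds_1\cdots ds_i .
\]
Since $J_s$ is continuously differentiable in $s$, the integral in \eqref{eq:derivative} is defined pathwise. All entries of $K_s$ are nonnegative, so the integrand lies between $0$ and $J_0(o,v)$.

\subsection{Influence of distant innovations}

\begin{proposition}\label{prop:influence}
There is $\eta\in(0,1)$ such that $\E\sum_ve^{\eta|v|}J_0(o,v)^2\le C$ for all $L$.
\end{proposition}

The proof uses a deterministic estimate. For $\rho\in(0,1)$ and a finite rooted tree $S$, put
\[
\kappa(S)=\max_{u\in S}\sum_{v\in S}\rho^{\dist(u,v)}.
\]
A \emph{leaf} is a vertex with no children.

\begin{lemma}\label{lem:kappa}
For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and $\rho$, such that every $S$ with at most $N$ leaves satisfies
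\[
\kappa(S)^N\le C_\epsilon\,(2\epsilon)^NN!\prod_{v\in S}k_v!.
\]
\end{lemma}

\begin{proof}
Distinct vertices at the same distance from $u$ lead, away from $u$, to distinct vertices of degree one. So every sphere in $S$ has at most $N+1\le2N$ vertices. Choose $\ell\ge1$ with $2\rho^\ell/(1-\rho)\le\epsilon/e$, and let $b_\ell$ be the largest size of a ball of radius $\ell$ in $S$. Then $\kappa(S)\le b_\ell+\epsilon N/e$. Since $x^N\le N!\,e^x$ for $x\ge0$,
\[
\kappa(S)^N\le2^N\max\{b_\ell,\epsilon N/e\}^N\le(2\epsilon)^NN!\,A^{b_\ell},\qquad A=e^{1/\epsilon}.
\]
It remains to show that $A^{b_\ell}\le C_\epsilon\prod_vk_v!$.

A ball of radius $\ell$ is contained in generations $0,\dots,2\ell$ of the descendants of a single vertex. Let $n_0=1,n_1,\dots,n_{2\ell}$ be the sizes of these generations. Define $\lambda_{2\ell-1}=A$ and, going downwards, $\lambda_{j-1}=Ae^{\lambda_j}$. Apply $k!\ge\lambda_j^ke^{-\lambda_j}$ to each vertex of generation $j<2\ell$. This gives
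\[
\prod_vk_v!\ \ge\ \prod_{j=0}^{2\ell-1}\lambda_j^{n_{j+1}}e^{-\lambda_jn_j}=e^{-\lambda_0}A^{n_1+\dots+n_{2\ell}}.
\]
For the largest ball, the last exponent is at least $b_\ell-1$. So $C_\epsilon=Ae^{\lambda_0}$ works.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:influence}]
A \emph{tour} of $N$ steps is a sequence of vertices $\omega=(\omega_0,\dots,\omega_N)$ with $\omega_0=\omega_N=o$. Consecutive vertices need not be adjacent or distinct. Let $S(\omega)$ be the smallest subtree containing the tour. For times $s_1,\dots,s_N\in[0,H]$, put
\[
\Pi(\omega)=\prod_{i=1}^NK_{s_i}(\omega_{i-1},\omega_i),\qquad
A_N=\sup_{s_1,\dots,s_N}\E\sum_\omega e^{\eta|S(\omega)|}\Pi(\omega).
\]
Expand $J_0(o,v)^2$ and reverse the second factor, using the symmetry of $K_s$. Each term is a tour through $v$, and $|v|\le|S(\omega)|$. Hence
\begin{equation}\label{eq:series}
\E\sum_ve^{\eta|v|}J_0(o,v)^2\le\sum_{i,j\ge0}\frac{H^{i+j}}{i!\,j!}A_{i+j}=\sum_{N\ge0}\frac{(2H)^N}{N!}A_N .
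\end{equation}
Here $A_0=1$. We bound $A_N$ for $N\ge1$ in three steps.

\medskip\noindent\emph{Step 1: one tour.} Fix the times, a plane tree $S$, and a tour $\omega$ with $S(\omega)=S$. Let $c_0$ be the exponent in Proposition \ref{prop:decay}. We claim that, in $T[S]$,
\begin{equation}\label{eq:onetour}
\E\,\Pi(\omega)\le C^N(de^{c_0})^{-|S|}.
\end{equation}

The tour takes at most $N$ distinct values, and these include all leaves of $S$. Mark these values, and also mark every vertex with at least two children in $S$. At most $2N$ vertices are marked. For a marked vertex $z\ne o$, let $z^-$ be its nearest marked proper ancestor, and let $z^+$ be the child of $z^-$ in the direction of $z$. Let $P_z$ be the path from $z^+$ to $z$, and let $\ell_z\ge0$ be its length. The paths $P_z$ partition the vertices of $S$ other than $o$, so $\sum_z(\ell_z+1)=|S|$.

The vertices of $P_z$ other than $z$ are not values of the tour, and each has exactly one child in $S$. So every value of the tour lies either in the subtree of $z$ or outside the subtree of $z^+$. Both cases occur. Since the tour is closed, some step enters the subtree of $z$ and another step leaves it. The path joining the endpoints of either step contains all of $P_z$. Assign $P_z$ to two such steps, and call their times $s(z)$ and $s'(z)$.

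The paths assigned to any one step are vertex-disjoint. Separate them with Lemma \ref{lem:cov}(ii), and discard the rest of the step with Lemma \ref{lem:cov}(i). There are at most $4N$ assignments, so
\[
\Pi(\omega)\le C^N\prod_zK_{s(z)}(z^+,z)\,K_{s'(z)}(z^+,z).
\]
Now delete the edges $z^-z^+$, of which there are at most $2N$. The paths $P_z$ lie in different components, and the deleted edges meet the component of $P_z$ only at $z^+$ and $z$. By Lemma \ref{lem:cut}, we may replace $K$ by $K'$ at a total cost of $C^N$, and the factors belonging to different $z$ become independent.

The component of $P_z$ has the law of $T[P_z]$ with depth $L-|z^+|$. By the Cauchy--Schwarz inequality, \eqref{eq:graft} and Proposition \ref{prop:decay},
\[
\E\big[K'_{s(z)}(z^+,z)\,K'_{s'(z)}(z^+,z)\big]\le C(de^{c_0})^{-\ell_z}.
\]
Since $0\le|S|-\sum_z\ell_z\le2N$, multiplying over $z$ proves \eqref{eq:onetour}.

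\medskip\noindent\emph{Step 2: all tours in one subtree.} Lemma \ref{lem:cov}(i) also gives the deterministic bound $\Pi(\omega)\le\prod_i\theta^{\dist(\omega_{i-1},\omega_i)}$. Choose $\zeta,\eta\in(0,1)$ so small that
\[
d^\zeta e^{\eta-(1-\zeta)c_0}\le e^{-c_0/2},
\]
and put $\rho=\theta^\zeta$. Take the geometric mean of this deterministic bound and \eqref{eq:onetour}, with weights $\zeta$ and $1-\zeta$. The result is
\[
d^{|S|}e^{\eta|S|}\,\E\,\Pi(\omega)\le C^Ne^{-c_0|S|/2}\prod_{i=1}^N\rho^{\dist(\omega_{i-1},\omega_i)}.
\]
The sum of the last product over all tours in $S$ is at most $\kappa(S)^N$.

\medskip\noindent\emph{Step 3: all subtrees.} By \eqref{eq:graft}, Step 2 and Lemma \ref{lem:kappa},
\[
A_N\le C^N\sum_S\frac{\kappa(S)^N}{\prod_vk_v!}\,e^{-c_0|S|/2}\le C_\epsilon(2C\epsilon)^NN!\sum_Se^{-c_0|S|/2},
\]
where $S$ ranges over the plane trees with at most $N$ leaves. Each such tree is obtained by subdividing the edges of a plane tree with $j\le2N$ edges, and there are at most $4^j$ plane trees with $j$ edges. So the last sum is at most
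\[
\sum_{j\le2N}4^j(e^{c_0/2}-1)^{-j}\le C^N.
\]
Thus $A_N\le C_\epsilon(C_1\epsilon)^NN!$, where $C_1$ does not depend on $\epsilon$. With $\epsilon=1/(4C_1H)$, the series \eqref{eq:series} converges, uniformly in $L$.
\end{proof}

\subsection{Recovering an observation from nearby innovations}

\begin{lemma}\label{lem:smooth}
The function $\Phi_R$ has the following properties.
\begin{enumerate}
\item[(i)] In the tree model, $\E(\Phi(W)-\Phi_R(W))^2\le Ce^{-\eta R}$.
\item[(ii)] If $w'_v(s)-w_v(s)=\int_0^sg_v$ for all $|v|\le R$, then
\[
\big(\Phi_R(w')-\Phi_R(w)\big)^2\le H^2e^{2R}\sum_{|v|\le R}\int_0^Hg_v(s)^2\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we use the rotation argument of Maurey and Pisier \cite{Pisier}. Let $W'$ be an independent Brownian motion. For $x\in[0,1]$, set
\[
W^x_v=\cos(x\varphi_v)W_v+\sin(x\varphi_v)W'_v,\qquad Z^x_v=-\sin(x\varphi_v)W_v+\cos(x\varphi_v)W'_v .
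\]
Given $(T,\ttau)$, the processes $W^x$ and $Z^x$ are independent standard Brownian motions, and $\partial_xW^x_v=\varphi_vZ^x_v$. Apply \eqref{eq:derivative} at $W^x$, which has the same law as $W$, and use the It\^o isometry in $Z^x$. This gives
\[
\E\big(\partial_x\Phi(W^x)\big)^2\le H\,\E\sum_v\varphi_v^2J_0(o,v)^2 .
\]
Since $\varphi_v^2\le3e^{\eta(|v|-R)}$ for all $v$, Proposition \ref{prop:influence} bounds the right side by $Ce^{-\eta R}$. Integrating over $x$ gives $\E(\Phi(W^1)-\Phi(W))^2\le Ce^{-\eta R}$. Averaging over $W'$ and using Jensen's inequality proves (i).

For (ii), put $\|g\|^2=\sum_{|v|\le R}\int_0^Hg_v^2$. Consider the laws of the argument of $\Phi$ in \eqref{eq:smooth} for $w$ and for $w'$. By the Cameron--Martin formula, their relative entropy is $\frac12\cot^2(e^{-R})\|g\|^2\le\frac12e^{2R}\|g\|^2$. By Pinsker's inequality, their total variation distance is at most $\frac12e^R\|g\|$. Since $|\Phi|\le H$, (ii) follows.
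\end{proof}

We return to the graph. Let $m^G_s$ be the mean of $\sigma$ given $G$, $\ts$ and the observations up to time $s$. Put
\[
W^G(s)=Y(s)-\int_0^sm^G_{s'}\,ds'.
\]
As on the tree, $W^G$ is a standard $n$-dimensional Brownian motion given $(G,\ts)$. Its coordinates are therefore valid seeds. From now on we run Algorithm \ref{alg} with the paths $W^G$, and with $(U,V)$ independent of everything else.

\begin{proposition}\label{prop:stageone}
If $c_2$ is large enough and $L=c_2R$, then
\[
\limsup_{n\to\infty}\E\big(\hY_u-Y_u(H)\big)^2\le Ce^{-\eta R}.
\]
\end{proposition}

\begin{proof}
Fix $k$, and let $\mathcal A$ be the event that $G_u^L$ is a tree with at most $k$ vertices. On $\mathcal A$, define $m_s$, $m_s^\partial$ and $W$ by applying the formulas of the tree model to $G_u^L$. Then $\Phi(W)=\int_0^Hm_s(u)\,ds$, so
\begin{equation}\label{eq:three}
Y_u(H)-\hY_u=\int_0^H\big(m^G_s(u)-m_s(u)\big)ds+\big[\Phi(W)-\Phi_R(W)\big]+\big[\Phi_R(W)-\Phi_R(W^G)\big].
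\end{equation}

Let $m_s^{\rm out}$ be the mean of $\sigma$ under the conditioning of Lemma \ref{lem:markov}. Its conditional expectation given $G$, $\ts$ and the observations up to time $s$ is $m_s^G$. Both $m_s$ and $\mathcal A$ are determined by these data. Jensen's inequality therefore gives
\[
\E\Big[\one_{\mathcal A}\sum_{v\in G_u^R}\big(m^G_s(v)-m_s(v)\big)^2\Big]\le\E\Big[\one_{\mathcal A}\sum_{v\in G_u^R}\big(m^{\rm out}_s(v)-m_s(v)\big)^2\Big].
\]
By Lemma \ref{lem:markov}, we may replace $m_s^{\rm out}$ by $m_s^\partial$ at a cost of $o(1)$. By the tree coupling and Lemma \ref{lem:boundary}, the right side is then at most $C^Re^{-cL}+o(1)$, uniformly in $s$.

This controls the first term of \eqref{eq:three}. Since $W(s)-W^G(s)=\int_0^s(m^G_{s'}-m_{s'})\,ds'$ on $G_u^L$, it also controls the third term, by Lemma \ref{lem:smooth}(ii). That bound holds pathwise, so the dependence of the drift on $W$ does not matter. The second term is controlled by the tree coupling and Lemma \ref{lem:smooth}(i). Altogether,
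\[
\limsup_{n\to\infty}\E\big[\one_{\mathcal A}(\hY_u-Y_u(H))^2\big]\le Ce^{-\eta R}+e^{2R}C^Re^{-cL}.
\]
For large $c_2$, the right side is at most $Ce^{-\eta R}$. Finally let $k\to\infty$, using that $|\hY_u-Y_u(H)|\le2H$ always holds.
\end{proof}

\section{Locality of rounding when $H$ is large}\label{sec:rounding}

Consider the tree model of depth $r\ge1$, and let $\epsilon\in(0,1]$. Let $\nu^\pm$ be the Ising measure with fields $h_v+Y_v(H)\pm\epsilon$ at depths less than $r$, and fields $\pm\infty$ at depth $r$. The next lemma adapts the contraction argument of \cite[Section 4]{MX}.

\begin{lemma}\label{lem:unique}
There is $H=H(a,b,\alpha)$ such that, for all $r$ and $\epsilon$,
\[
\E\big[\nu^+(\tau_o=+)-\nu^-(\tau_o=+)\big]\le C(\epsilon+2^{-r}).
\]
\end{lemma}

\begin{proof}
The BP fields are $\Lambda_v^\pm=\pm\infty$ at depth $r$. At smaller depths,
\[
\Lambda_v^\pm=h_v+Y_v(H)\pm\epsilon+\sum_{i\text{ child of }v}F(\Lambda_i^\pm).
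\]
Put $\Delta_v=F(\Lambda_v^+)-F(\Lambda_v^-)\ge0$. If $|v|<r$ and $v$ has $k_v$ children, then
\[
\Delta_v\le\psi_v\Big(2\epsilon+\sum_{i\text{ child of }v}\Delta_i\Big),\qquad
\psi_v=\sup\big\{F'(z):|z-Y_v(H)|\le\gamma+1+\beta k_v\big\}\le1 .
\]
Since $F'$ is even, $\psi_v$ depends only on $k_v$ and $|Y_v(H)|=|H+\tau_vB_v(H)|$. The last variable is independent of the tree, the labels and the other observations.

As $H\to\infty$, $\psi_v\to0$ in probability. By dominated convergence we can fix $H$ such that $\E[\psi_vk_v]\le1/2$. Let $e_j$ be the value of $\E\Delta_o$ in the model of depth $j$. Then $e_0=2\beta$ and $e_j\le2\epsilon+e_{j-1}/2$, so $e_j\le4\epsilon+2\beta\,2^{-j}$. The quantity in the lemma is at most $\frac12\E(\Lambda_o^+-\Lambda_o^-)=\epsilon+de_{r-1}/2$.
\end{proof}

Fix this $H$. Let $\pi^H$ be the law of $\sigma$ given $G$, $\ts$ and the observations up to time $H$. Define
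\[
\sigma^*=\Seq(\pi^H)
\]
on the whole graph, using the same variables $(U,V)$ as the algorithm. Given $(G,\ts)$, the law of $\sigma^*$ is exactly $\pi_{G,\ts}$. Neither $\sigma^*$ nor the seeds depend on $r$.

\begin{proposition}\label{prop:stagetwo}
Let $\mathcal B$ be the event that $|\hY_v-Y_v(H)|\le2^{-r}$ for all $v\in G_u^r$. Then
\[
\limsup_{n\to\infty}\Prob\big(\mathcal B,\ \hs^{(r)}_u\ne\sigma_u^*\big)\le C2^{-r}.
\]
\end{proposition}

\begin{proof}
We may assume that $G_u^r$ is a tree. If $a<b$, change the signs at odd distance from $u$ in this tree, and replace $U_v$ by $1-U_v$ there. The Ising measures below are then ferromagnetic. So the conditional probability of $+$ at a vertex is nondecreasing in the fields and in the values conditioned on.

Define $\nu^\pm$ on $G_u^r$ with $\epsilon=2^{-r}$, and let $x^\pm=\Seq(\nu^\pm)$. Induction along the visiting order gives $x^-\le x^+$. On $\mathcal B$, the fields $h+\hY$ lie between those of $\nu^-$ and $\nu^+$, so the same induction gives $x_u^-\le\hs_u^{(r)}\le x_u^+$.

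We claim that $x^-\le\sigma^*\le x^+$ on $G_u^r$ with probability $1-o(1)$. At depth $r$ this is automatic. For $v\in G_u^{r-1}$, let $p_v$ and $p_v^\pm$ be the probabilities with which $U_v$ is compared in $\Seq(\pi^H)$ and $\Seq(\nu^\pm)$.

In the definition of $p_v$, condition further on all labels outside $G_u^{r-1}$ and apply Lemma \ref{lem:markov}. This writes $p_v$ as an average, over boundary values, of conditional probabilities for the Ising measure with fields $h+Y(H)$, up to an error of at most
\[
\iota_v=o(1)+\pi^H\big(\mathcal E_r^c\mid\text{the values of $\sigma^*$ chosen before }v\big).
\]
Hence, if the claimed inequalities hold at the earlier vertices of $G_u^r$, then $p_v^--\iota_v\le p_v\le p_v^++\iota_v$.

The variable $U_v$ is independent of these quantities. So, given $G$, the first failure occurs at $v$ with probability at most
\[
2\,\E[\iota_v\mid G]=o(1)+2\,\Prob(\mathcal E_r^c\mid G).
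\]
Since $|G_u^r|$ is tight and $\Prob(\mathcal E_r^c)\to0$, the claim follows.

Up to $o(1)$, the probability in the proposition is therefore at most $\Prob(x_u^-\ne x_u^+)$. By the tree coupling and Lemma \ref{lem:unique}, this is at most $C2^{-r}+o(1)$.
\end{proof}

\section{Optimality of local sampling}\label{sec:main}

\subsection{Upper bounds}

Let $\mathcal V$ be a random set of vertices such that the law of $(G,\mathcal V)$ is invariant under relabeling. By exchanging the roles of $u$ and $v$ and applying the Cauchy--Schwarz inequality, we get, for $k\ge1$,
\begin{equation}\label{eq:transport}
\Prob(G_u^k\text{ meets }\mathcal V)\le\E\sum_{v\in G_u^k}\one_{\{v\in\mathcal V\}}=\E\big[|G_u^k|\one_{\{u\in\mathcal V\}}\big]\le C^k\,\Prob(u\in\mathcal V)^{1/2}.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:none}]
Apply \eqref{eq:transport} with $k=r$ and $\mathcal V=\{v:|\hY_v-Y_v(H)|>2^{-r}\}$. By Proposition \ref{prop:stageone} and Markov's inequality,
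\[
\limsup_{n\to\infty}\Prob(\mathcal B^c)\le C^re^{-\eta R/2}.
\]
This is at most $2^{-r}$ if $R=c_1r$ with $c_1$ large. Together with Proposition \ref{prop:stagetwo}, it gives
\begin{equation}\label{eq:final}
\limsup_{n\to\infty}\Prob\big(\hs_u^{(r)}\ne\sigma_u^*\big)\le C2^{-r}.
\end{equation}
Given $(G,\ts)$, the pair $(\hs^{(r)},\sigma^*)$ couples the output of the algorithm with $\pi_{G,\ts}$. So $\limsup_n\err_n(\hs^{(r)})\le C2^{-r}$. The radius of the algorithm is $(1+c_1c_2)r$. Take $r=\lfloor t/(1+c_1c_2)\rfloor$, and enlarge $C$ to cover the values of $t$ for which this is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Fix $k\ge1$. By \eqref{eq:transport} and \eqref{eq:final}, the labelings $\hs^{(r)}$ and $\sigma^*$ agree on $G_u^k$ except with probability at most $C^k2^{-r/2}+o(1)$. Since $\sigma^*$ does not depend on $r$, a bound of the same form holds for $\hs^{(r)}$ and $\hs^{(r+1)}$.

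The latter event depends only on a bounded neighborhood with its noisy labels and seeds. So the bound passes to the algorithm run on $(\mathcal T,\ttau,\xi)$. By the Borel--Cantelli lemma, almost surely $\hs_v^{(r)}$ is eventually constant at every $v\in\mathcal T$. Put $\Psi_v=\limsup_r\hs_v^{(r)}$. This map ignores the root and commutes with isomorphisms.

The triple $(G,\ts,\sigma^*)$ has the law of $(G,\ts,\sigma)$. By the tree coupling, the laws of $(\mathcal T,\ttau,\hs^{(r)})$ and $(\mathcal T,\ttau,\tau)$, restricted to depth $k$, are within $C^k2^{-r/2}$ in total variation. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
We may assume that $\epsilon$ is small. Run the $t$-local sampler on both inputs with the same seeds. Let $\mathcal V$ consist of the vertices whose label or set of neighbors differs between the inputs, so that $\E|\mathcal V|\le2\epsilon n$. The two outputs agree at $u$ unless $G_u^t$ meets $\mathcal V$. By the Cauchy--Schwarz inequality, the expected fraction of such $u$ is at most
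\[
\frac1n\,\E\sum_{v\in\mathcal V}|G_v^t|\le C^t\sqrt\epsilon .
\]
By the triangle inequality, the limit superior in the corollary is at most $2Ce^{-ct}+C^t\sqrt\epsilon$. Take $t$ to be a small multiple of $\log(1/\epsilon)$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Every coupling disagrees at $u$ with probability at least the difference of the marginals at $u$. So every randomized $t$-local algorithm satisfies
\begin{equation}\label{eq:marginal}
\err_n(\hs)\ge\E\big|\Prob(\hs_u=+\mid G,\ts)-\Prob(\sigma_u=+\mid G,\ts)\big|.
\end{equation}
Let $\mathcal P^\pm$ be the event that the component of $u$ is a path $u=v_0,\dots,v_{t+1}$, with noisy label $+$ at $v_0,\dots,v_t$ and noisy label $\pm$ at $v_{t+1}$. Each of these two events has limiting probability at least $d^{t+1}(\alpha e^{-d})^{t+2}$. The labeled neighborhood $G_u^t$ is the same on both, so $\Prob(\hs_u=+\mid G,\ts)$ takes one common value on them.

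By Lemma \ref{lem:markov} with $L=t+2$ and $s=0$, the posterior mean of $\sigma_u$ on $\mathcal P^\pm$ converges in probability to $\tanh\Lambda^\pm$. Here $\Lambda^\pm$ is obtained from $\pm\gamma$ by $t+1$ applications of the map $z\mapsto\gamma+F(z)$. All iterates lie in $[-\gamma-|\beta|,\gamma+|\beta|]$, where $|F'|$ and $\tanh'$ are bounded away from zero. So the two posterior means differ by at least $ce^{-Ct}$, and \eqref{eq:marginal} gives the bound.
\end{proof}

This argument uses only one-vertex marginals. Up to a constant factor, sampling the whole posterior therefore needs no larger radius than approximating a single marginal.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:none}]
Above the threshold there is an estimator $x=x(G)\in\{\pm1\}^n$ with $\liminf_n\E\langle x,\sigma\rangle^2/n^2>0$ \cite{Massoulie,MNS18}. Put $\Sigma=\E[\sigma\sigma^\top\mid G]$. Given the data, couple $\hs$ optimally with a posterior sample $\sigma'$, independently of $\sigma$. Since $\alpha=1/2$,
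\[
\E\langle\sigma,\sigma'\rangle^2=\E\|\Sigma\|_F^2\ge n^{-2}\,\E(x^\top\Sigma x)^2\ge n^{-2}\big(\E\langle x,\sigma\rangle^2\big)^2\ge cn^2
\]
for large $n$.

The $t$-neighborhoods of two fixed vertices converge in total variation to two independent trees. In each tree, the hidden label of the root is independent of everything the algorithm sees. So $\E\langle\sigma,\hs\rangle^2=o(n^2)$, uniformly over $t$-local algorithms. Finally,
\[
\big|\E\langle\sigma,\sigma'\rangle^2-\E\langle\sigma,\hs\rangle^2\big|\le4n^2\,\err_n(\hs).
\]
Hence $\err_n(\hs)\ge c/4-o(1)$.
\end{proof}

\end{document}
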